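# Minimum variance versus large risks for independent modified Weibull assets: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sornette, Simonetti and Andersen found that minimizing the variance of a portfolio can increase its large risks, as measured by normalized cumulants. We give a short, elementary proof in the setting where they derive this result: independent, symmetric modified Weibull returns with a common exponent $c$. If the scales of the assets are not all equal, the minimum-variance portfolio has a strictly larger normalized cumulant than the inverse-volatility portfolio, which is a global minimizer. This holds at every even order above two when $c\le 1$, and for the excess kurtosis when $c<2$. For absolute values, it holds for every $c$ at each such order where the single-asset cumulant is nonzero. The proof consists of Jensen's inequality and a one-line induction, and evaluates no cumulant in closed form. We also show that the signed statement fails at some order whenever $c>1$.

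**Contents.** 1 Introduction · 2 Weibull returns as functions of normal variables · 3 The cumulants of portfolio wealth variations · 4 Optimal portfolios of independent assets · 5 Conclusion · Appendices A and B

## 1 Introduction

Portfolio selection in the tradition of Markowitz [1959] measures risk by the variance. This suffices for Gaussian returns, but says little about rare large moves when the tails are fat. Stretched exponential laws are a convenient model of such tails [Laherrère and Sornette, 1998]. All their cumulants are finite, so one can ask how the allocation with the least variance performs at higher orders.

Sornette, Simonetti and Andersen [1999], hereafter SSA, gave the following answer as their main result (their sections 4.1–4.3; see also [Sornette et al., 1998]). Take independent modified Weibull assets with a common exponent and scales $\chi_i$. The variance is minimized by weights proportional to $\chi_i^{-2}$, the cumulant of order $2r$ by weights proportional to $\chi_i^{-2r/(2r-1)}$, and all normalized cumulants at once by weights proportional to $\chi_i^{-1}$. Unless the scales coincide, the first choice is therefore strictly suboptimal for the higher-order criteria.

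SSA expand a non-Gaussian Fourier integral, extrapolate a closed formula for the cumulants from the first few orders, and then use Lagrange multipliers and an expansion around equal scales. Malevergne and Sornette [2001] observed that the dependence on the weights expresses only the additivity of cumulants. At fourth order, Lassance et al. [2022] showed that spreading the variance equally over independent components helps to reduce kurtosis.

A proof at all orders needs two more things. The stationary points must be global extrema. The cumulants of a single asset must also be positive, since otherwise the claimed minima are maxima. SSA do not address this sign, and Malevergne and Sornette [2002] treat positivity of even cumulants as a restriction on the admissible distributions. For exponents $c\le1$, it can be extracted from three classical theorems [Steutel and van Harn, 2004]. Bernstein's theorem makes the density a mixture of Laplace densities, Steutel's theorem makes such a mixture infinitely divisible, and the Lévy–Khintchine formula expresses the higher cumulants as moments of a positive measure. Zhu [2026] uses a similar route to obtain positivity for logarithms of moment series. We know of no shorter way to complete the existing argument from the literature.

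The proof below needs none of these theorems, no Fourier integral and no multipliers. One application of Jensen's inequality solves all the optimization problems globally, with their equality cases. The sign is read directly from the recursion between moments and cumulants. The devices are old: the inequality is a form of Hölder's [Hardy et al., 1952], and the induction is that of Kaluza [1928], in the form used for log-convex discrete distributions by Warde and Katti [1971]. Our contribution is to apply it to the even moments divided by factorials, through the factorization (6), and to find the exact range of exponents for which the result holds at all orders.

Section 2 defines the model. Section 3 determines the form and sign of the cumulants. Sections 4.1–4.3 finish the proof, section 4.4 treats the secondary comparisons of SSA, and section 4.5 collects the result as a theorem. Appendix A proves sharpness, and Appendix B recovers the diagram formula of SSA for correlated assets. The proof of the main inequalities uses neither appendix.

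## 2 Weibull returns as functions of normal variables

Fix $c>0$ and put $q=2/c$. The returns of $N\ge2$ assets are

$$\delta x_i=\chi_i\,\xi_i,\qquad \xi_i=\operatorname{sign}(Z_i)\,|Z_i|^q,$$

where $\chi_i>0$ and the $Z_i$ are independent copies of a standard normal variable $Z$. The density of $\delta x_i$ is proportional to $|x|^{c/2-1}\exp(-\frac12|x/\chi_i|^c)$, which is the modified Weibull law. This is the uncorrelated model of SSA, with $d_i^q=\chi_i^2$ in their notation. The Gaussian case is $q=1$, and the exponential and stretched exponential range $c\le1$ is $q\ge2$.

We need two facts about $M(s)=\mathrm E|Z|^s$, $s\ge0$.

- Integration by parts gives $M(s+2)=(s+1)M(s)$.
- The function $L=\ln M$ is strictly convex, because $L''(s)$ is the variance of $\ln|Z|$ under the normal law reweighted by $|Z|^s/M(s)$. In particular, $M(s+h)/M(s)$ is nondecreasing in $s$ for each $h\ge0$.

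## 3 The cumulants of portfolio wealth variations

### 3.1 Dependence on the weights

A portfolio is a real vector $w$ with $\sum_iw_i=1$, so short positions are allowed. Its wealth variation is $\delta S=\sum_iw_i\,\delta x_i$. The cumulants $c_m$ of a variable $X$ with finite moments are defined by the identity of formal power series

$$\sum_{m\ge0}\mathrm E[X^m]\frac{t^m}{m!}=\exp\Big(\sum_{m\ge1}c_m\frac{t^m}{m!}\Big).\tag{1}$$

It follows that $c_m$ is homogeneous of degree $m$, is additive over independent variables, and vanishes for odd $m$ when $X$ is symmetric.

Let $C(r,q)$ be the cumulant of order $2r$ of $\xi_1$. Then $C(1,q)=M(2q)>0$, and the even cumulants of $\delta S$ are

$$c_{2r}(w)=C(r,q)\sum_i(w_i\chi_i)^{2r}.\tag{2}$$

With $\gamma_r=C(r,q)/C(1,q)^r$, the normalized cumulants are

$$\lambda_{2r}(w)=\frac{c_{2r}(w)}{c_2(w)^r}=\gamma_r\sum_ip_i^{\,r},\qquad p_i=\frac{(w_i\chi_i)^2}{\sum_j(w_j\chi_j)^2}.\tag{3}$$

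Here $p_i$ is the share of the variance carried by asset $i$.

### 3.2 Positivity at all even orders for $c\le1$

Put $a_n=M(2qn)/(2n)!$ and $b_n=n\,C(n,q)/(2n)!$. For $X=\xi_1$ and $z=t^2$, equation (1) reads $\sum_{n\ge0}a_nz^n=\exp(\sum_{n\ge1}b_nz^n/n)$. Differentiating in $z$ gives

$$n\,a_n=\sum_{k=1}^nb_k\,a_{n-k}.\tag{4}$$

We claim that

$$C(n,q)>0\qquad\text{for all }n\ge1\text{ and }q\ge2.\tag{5}$$

Since $M(s+4)=(s+1)(s+3)M(s)$, the ratio of consecutive coefficients factorizes as

$$\rho_n=\frac{a_{n+1}}{a_n}=\frac{2qn+1}{2n+1}\cdot\frac{2qn+3}{2n+2}\cdot\frac{M(2qn+2q)}{M(2qn+4)},\qquad n\ge0.\tag{6}$$

For $q\ge2$, each factor is positive and nondecreasing in $n$. The first two equal $q-\frac{q-1}{2n+1}$ and $q-\frac{2q-3}{2n+2}$, and the third is $M(s+h)/M(s)$ with $s=2qn+4$ and $h=2q-4\ge0$. Hence $\rho_n$ is nondecreasing.

Now $b_1=a_1>0$. If $b_1,\dots,b_n>0$, then (4), used at $n+1$ and at $n$, gives

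$$(n+1)a_{n+1}-b_{n+1}=\sum_{k=1}^nb_k\,\rho_{n-k}\,a_{n-k}\le\rho_n\,n\,a_n=n\,a_{n+1}.$$

Thus $b_{n+1}\ge a_{n+1}>0$, which proves (5).

### 3.3 The excess kurtosis for arbitrary $c$

We have $C(2,q)=M(4q)-3M(2q)^2$. The function $q\mapsto L(4q)-2L(2q)$ equals $\ln3$ at $q=1$ and has derivative $4[L'(4q)-L'(2q)]>0$. Therefore

$$C(2,q)\ \text{ has the sign of }\ q-1.\tag{7}$$

## 4 Optimal portfolios of independent assets

In sections 4.1–4.4, we consider orders $2r$ for which $C(r,q)>0$.

### 4.1 One inequality for all the criteria

Let $n>1$ and $g_1,\dots,g_N>0$. Put $G=\sum_ig_i^{-1/(n-1)}$ and $\pi_i=g_i^{-1/(n-1)}/G$. For real $x_i$ with sum one, Jensen's inequality for the strictly convex function $|\cdot|^n$ gives

$$\sum_ig_i|x_i|^n=G^{1-n}\sum_i\pi_i\Big|\frac{x_i}{\pi_i}\Big|^n\ge G^{1-n},\tag{8}$$

with equality if and only if $x=\pi$.

### 4.2 The variance and the higher cumulants

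Apply (8) to (2), with $x=w$, $n=2r$ and $g_i=\chi_i^{2r}$. The unique minimizer $w^{(r)}$ of $c_{2r}$ and the minimum value are

$$w_i^{(r)}\propto\chi_i^{-2r/(2r-1)},\qquad c_{2r}(w^{(r)})=C(r,q)\Big(\sum_i\chi_i^{-2r/(2r-1)}\Big)^{1-2r}.\tag{9}$$

The case $r=1$ is the minimum-variance portfolio $w^V$, with $w_i^V\propto\chi_i^{-2}$.

### 4.3 The normalized cumulants

Let $r\ge2$. Apply (8) to (3), with $x=p$, $n=r$ and $g_i=1$:

$$\lambda_{2r}(w)\ge\gamma_rN^{1-r},\tag{10}$$

with equality if and only if all the $|w_i|\chi_i$ are equal. This condition does not involve $r$. Its only solution without short positions is the inverse-volatility portfolio $w^K$, with $w_i^K\propto\chi_i^{-1}$.

Suppose that the scales are not all equal. Then the three positive vectors $w^V$, $w^{(r)}$ and $w^K$ are distinct, since they are built from distinct powers of the $\chi_i$. By uniqueness in (9), moving from $w^{(r)}$ to $w^V$ raises the numerator of $\lambda_{2r}$ and lowers its denominator. Together with (10), this gives

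$$c_{2r}(w^{(r)})<c_{2r}(w^V),\qquad \lambda_{2r}(w^K)<\lambda_{2r}(w^{(r)})<\lambda_{2r}(w^V).\tag{11}$$

At $w^V$ the variance shares are $p_i=w_i^V$, so the exact loss is

$$\frac{\lambda_{2r}(w^V)}{\lambda_{2r}(w^K)}=N^{r-1}\sum_i(w_i^V)^r.\tag{12}$$

This completes the proof of the main result.

### 4.4 Further comparisons and the equal-weight benchmark

SSA make three secondary comparisons, two of them with the benchmark $w_i^B=1/N$. All three follow from (2) and (3), but the first two need a qualification. Fix $r\ge2$.

*Cumulants of $w^V$ and $w^K$.* With $u_i=1/\chi_i$,

$$\frac{c_{2r}(w^K)}{c_{2r}(w^V)}=\frac{N(\sum_iu_i^2)^{2r}}{(\sum_iu_i)^{2r}\sum_iu_i^{2r}}.$$

This tends to $N$ as $u_1\to\infty$. Thus $w^V$ may have the smaller cumulant while having the larger normalized cumulant, as stated in section 4.5 of SSA. Their section 4.3 asserts that the ratio is always at least one, which is false: for $u=(1,2)$ and $r=2$ it is $1250/1377$.

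*Cumulants of $w^V$ and $w^B$.* The numbers $v_i=Nw_i^V$ have mean one, and

$$\frac{c_{2r}(w^V)}{c_{2r}(w^B)}=\frac{\sum_iv_i^r}{\sum_iv_i^{-r}}.$$

The function $v^{-r}-v^r$ vanishes at $1$ and is strictly convex on the interval of positive $v$ with $v^{2r}\le(r+1)/(r-1)$. If the $v_i$ lie in this interval and are not all equal, Jensen's inequality makes the ratio less than one. This proves, on an explicit neighborhood of equal scales, what SSA obtain by a second-order expansion. It does not extend to all scales: for $N=21$, $r=2$ and $v=(11,\frac12,\dots,\frac12)$, the ratio is $126/(80+\frac1{121})>1$.

*Normalized cumulants of $w^V$ and $w^B$.* The variance shares of these portfolios are proportional to $\chi_i^{-2}$ and $\chi_i^2$ respectively. As SSA observe for the kurtosis, inverting all scales therefore inverts $\lambda_{2r}(w^V)/\lambda_{2r}(w^B)$. For $N=2$ the shares are merely exchanged, and the ratio is one. For $N\ge3$ and $\chi=(\varepsilon,1,\dots,1)$, it tends to $(N-1)^{r-1}>1$ as $\varepsilon\to0$. Both orderings then occur.

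### 4.5 Synthesis

**Theorem.** *Consider $N\ge2$ independent symmetric modified Weibull assets with a common exponent $c=2/q$ and scales $\chi_i$ that are not all equal. Allow all real weights with sum one, and let $r\ge2$ be an integer. The variance has the unique minimizer $w^V$, and the following hold.*

1. *If $C(r,q)>0$, then $w^{(r)}$ is the unique minimizer of $c_{2r}$. The portfolio $w^K$ is a global minimizer of $\lambda_{2r}$, and the only one without short positions. The strict inequalities (11) and the identity (12) hold.*
2. *The condition $C(r,q)>0$ holds for every $r$ if and only if $c\le1$. It holds for $r=2$ if and only if $c<2$.*
3. *If $C(r,q)<0$, the conclusions of item 1 hold for $|c_{2r}|$ and $|\lambda_{2r}|$, so the inequalities (11) are reversed. If $C(r,q)=0$, both quantities vanish for every portfolio.*

Item 1 was proved in sections 4.2 and 4.3. Item 3 follows by the same argument with $|C(r,q)|$ in place of $C(r,q)$. Item 2 is (5) and (7), except for the necessity of $c\le1$, which is proved in Appendix A. If all scales are equal, the three portfolios coincide with $w^B$.

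The argument also covers different exponents $q_i$, provided every $C(r,q_i)$ is positive. Let $\sigma_i^2$ be the variance of asset $i$ and $\gamma_{r,i}$ its normalized cumulant of order $2r$. Taking $g_i=C(r,q_i)\chi_i^{2r}$ in (8) minimizes $c_{2r}$. Moreover $\lambda_{2r}=\sum_i\gamma_{r,i}\,p_i^r$ with $p_i\propto w_i^2\sigma_i^2$, and by (8) this is minimal exactly when $p_i\propto\gamma_{r,i}^{-1/(r-1)}$. The minimum-variance portfolio has $p_i\propto\sigma_i^{-2}$. It is therefore strictly suboptimal for $\lambda_{2r}$ unless $\gamma_{r,i}/\sigma_i^{2r-2}$ is the same for all assets.

## 5 Conclusion

For independent assets of a common shape, a normalized cumulant is a constant times a power sum of the variance shares. Inverse-volatility weights make the shares equal, whereas minimum-variance weights concentrate them on the least volatile assets. Concentration raises the normalized cumulant exactly when the constant is positive. In the modified Weibull family, this is the case at all even orders precisely for $c\le1$.

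Two questions are left open.

- For $1<c<2$, we have not located the first order at which an even cumulant is negative.
- For correlated assets, the representation (3) is unavailable, and we have not determined the optimal weights.

## APPENDIX A: Failure of positivity for $c>1$

For $q=1$, all cumulants above the second vanish. We show that for $0<q<2$ and $q\ne1$, some $C(r,q)$ is negative. The last step is an easy special case of the theorem of Marcinkiewicz [1939], which we prove directly.

Put $\alpha=2/(2-q)$. Young's inequality gives a constant $K$ such that $t|Z|^q\le Z^2/4+Kt^\alpha$ for all $t\ge0$. Hence $\phi(z)=\mathrm E\,e^{z\xi_1}$ is entire, and $\phi(t)\le\sqrt2\,e^{Kt^\alpha}$ for $t\ge0$.

Suppose that all $C(r,q)\ge0$, and put $P(z)=\sum_{r\ge1}C(r,q)z^{2r}/(2r)!$. By (1), each coefficient of $P$ is at most the corresponding coefficient of $\phi$. Thus $P$ is entire and $\phi=e^P$ everywhere. For $t>0$, each term of $P(t)$ is at most $\ln\phi(t)$, which is $O(t^\alpha)$ as $t\to\infty$. So $P$ is a polynomial, of degree $2d$ say, with positive leading coefficient.

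The bound $|\phi(z)|\le\phi(\operatorname{Re}z)$ gives $\operatorname{Re}P(z)\le P(\operatorname{Re}z)$. Take $z=te^{i\pi/d}$ and compare leading terms as $t\to\infty$. We obtain $1\le\cos^{2d}(\pi/d)$, which forces $d=1$. Then $C(2,q)=0$, and (7) gives $q=1$, a contradiction.

## APPENDIX B: Cumulants for correlated assets

For completeness, we recover the other main formula of SSA without functional derivatives or the counting of contractions. The result is a case of the classical diagram formula [Leonov and Shiryaev, 1959; Peccati and Taqqu, 2008]. The argument is the usual decomposition into connected components, and we claim no novelty for it.

Let $q$ be a positive odd integer, let $y$ be a centered Gaussian vector with covariance matrix $V$, and let $\delta S=\sum_iw_iy_i^q$. A *diagram* on $\{1,\dots,m\}$ is a multigraph with $l_a$ loops at $a$ and $n_{ab}=n_{ba}$ edges between $a$ and $b$, such that $2l_a+\sum_{b\ne a}n_{ab}=q$ for every $a$. Its value is

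$$\operatorname{val}(D)=(q!)^m\sum_{i_1,\dots,i_m}\ \prod_a\frac{w_{i_a}V_{i_ai_a}^{\,l_a}}{2^{l_a}\,l_a!}\ \prod_{a<b}\frac{V_{i_ai_b}^{\,n_{ab}}}{n_{ab}!}.$$

We show that the cumulant $c_m$ of $\delta S$ equals the sum $\tilde c_m$ of $\operatorname{val}(D)$ over connected diagrams on $\{1,\dots,m\}$.

Compare the coefficients of $t_1^q\cdots t_m^q$ in

$$\mathrm E\exp\Big(\sum_at_ay_{i_a}\Big)=\prod_ae^{t_a^2V_{i_ai_a}/2}\prod_{a<b}e^{t_at_bV_{i_ai_b}}.$$

Multiplying by $(q!)^m\prod_aw_{i_a}$ and summing over the indices shows that $\mu_m=\mathrm E[\delta S^m]$ is the sum of $\operatorname{val}(D)$ over all diagrams. The value is multiplicative over components. Splitting off the component of vertex $1$ therefore gives

$$\mu_m=\sum_{k=1}^m\binom{m-1}{k-1}\tilde c_k\,\mu_{m-k},\qquad\mu_0=1.$$

Differentiating (1) gives the same recursion for the $c_k$, so $c_m=\tilde c_m$ by induction.

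A diagram with $S_v$ vertex automorphisms has $m!/S_v$ distinct relabelings, all of the same value. Grouping them yields the formula of SSA, with prefactor $m!\,(q!)^m$ and symmetry factor $S_v\prod_a2^{l_a}l_a!\prod_{a<b}n_{ab}!$.
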